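# How Robust Can a Convolutional Layer Appear? Tight Receptive-Field Limits on the Projected Collision Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Cullina score a network layer by applying a Gaussian projection to $m$ dimensions and finding the smallest $\ell_2$ perturbation that makes two examples collide. Early convolutional layers score poorly, and they suggest training the first layer to do better. We determine how much improvement is possible. For every pair of images we find, up to absolute constants, the best score attainable by continuous features that each read one $\ell\times\ell$ window. A two-layer ReLU network tailored to the pair attains it.

Suppose the difference of the images is spread evenly over $N\ge m$ tiles of the window size. The best score is then of order $(m/(N\log(eN/m)))^{1/4}$ times the input-space collision distance. For convex features, such as those of a first ReLU layer, this factor drops to $(m/N)^{1/2}$. For features confined to single tiles and $1\ll m\ll N$, we also find the exact leading constant. The upper bounds need no assumption on width, weights or smoothness.

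## 1 Introduction

The adversarial loss of the best classifier built on a feature extractor $f$ is determined by the budgets needed to give two examples the same features (Bhagoji et al., 2023). For injective $f$, these budgets are the same as in the input space. Wang & Cullina therefore compose $f$ with a Gaussian map $a$ to $\mathbb R^m$ and study the collision distance $d_{a\circ f}$. They prove that it concentrates for linear $f$ and suitable $m$, and they measure it in trained CNNs. The measured distances grow with depth, and the first layer is weak even in robust models. They propose strengthening that layer.

To judge this proposal, one needs to know the score that an ideal layer in the same position could reach. An early layer sees only small windows of the image, but its features may be numerous, nonlinear and unequal in scale. The linear formula gives no bound for such features. Gradients do not suffice either, since the features can be constant near both examples.

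In this paper, we compute the ideal score. Write $d_0=\|x-x'\|/2$ for the input-space collision distance. When $x-x'$ has equal energy on $N\ge m$ tiles of the window size, the answer is as follows.

| Features | Best possible order of $d_{a\circ f}/d_0$ |
|---|---|
| Local and convex, including a first ReLU layer | $(m/N)^{1/2}$ |
| Local and continuous | $\big(m/(N\log(eN/m))\big)^{1/4}$ |
| Unrestricted | $1$ |

Up to constants, the best first ReLU layer is no better than the best local linear map. A second layer can improve the exponent. Further depth helps only by enlarging the receptive field.

**Contributions.** We prove matching upper and lower bounds for every pair, every window size and every $m$, both for continuous and for convex local features. For evenly spread differences, non-overlapping windows and $1\ll m\ll N$, we obtain the sharp constant. We exhibit a data distribution on which the bounds become thresholds for the optimal adversarial loss. A final example shows that the bounds fail if features may read a few arbitrary pixels in place of a window.

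## 2 Related Work

**Robustness of Feature Extractors.** Bhagoji et al. (2021; 2023) developed the conflict-graph characterization of optimal loss and the collision distance. The closest work is that of Wang & Cullina. For a linear extractor $L$, they show that $d_{a\circ L}\approx\sqrt m\,\|L(x-x')\|/(2\|L\|_F)$ when $m$ is large but small relative to the square root of a stable rank. Dereziński et al. (2020) describe the expected projection for sketch sizes proportional to the stable rank. Bandeira et al. (2014) study when convex sets stay disjoint under random projection. These works analyze a given linear or convex object. We optimize over all nonlinear extractors with a given receptive field, a problem for which we know of no earlier bound.

**Random Networks and Collisions.** Small adversarial perturbations exist in random fully connected networks (Bartlett et al., 2021; Montanari & Wu, 2022) and in random CNNs with smooth activations (Daniely & Mehalel, 2026). Those results use randomness in the hidden layers and change the sign of one output. Here the hidden layers are chosen to resist the attack, and $m$ outputs must match exactly. Benedetti et al. (2026) study the computational difficulty of collisions in random binary layers.

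**Gaussian Processes and Minkowski Sums.** Our constructions are analyzed by the escape method of Gordon (1988). They use saturation, a familiar defense (Nayebi & Ganguli, 2017). Our attacks use the counting argument of the Shapley–Folkman lemma (Starr, 1969), together with sections of polytope projections selected by a generic linear functional (Billera & Sturmfels, 1992). Kominers (2026) also obtains exact membership in a sumset from Shapley–Folkman, under a thickness assumption. We use connectedness and Brouwer's theorem.

## 3 Framework

### 3.1 The Projected Collision Distance

Let $f:\mathbb R^{n_0}\to\mathbb R^{n_1}$ be continuous. Let $a(y)=Ay$, where $A\in\mathbb R^{m\times n_1}$ has i.i.d. standard Gaussian entries and is drawn after $f$ is fixed. Define
$$d_{a\circ f}(x,x')=\inf\{\max(\|z-x\|,\|z'-x'\|):Af(z)=Af(z')\}.$$
Norms are Euclidean unless marked. We write $\widetilde L^*(\varepsilon,P,a\circ f)$ for the least adversarial cross-entropy loss at budget $\varepsilon$ among classifiers that factor through $a\circ f$.

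### 3.2 Local Feature Extractors

Inputs are images on a finite grid, with any number of channels. We call $f$ **$\ell$-local** if it is continuous and each feature depends only on some $\ell\times\ell$ window. Windows may overlap. This covers every CNN prefix with receptive field at most $\ell\times\ell$.

Partition the image by a grid of $\ell\times\ell$ **tiles** $B_1,\dots,B_N$, truncated at the boundary. We call a continuous $f$ **tiled** if each feature depends on a single tile.

For $x\ne x'$, put
$$v=\tfrac12(x-x'),\qquad d_0=\|v\|,\qquad \nu_j=\|v_{B_j}\|^2 .$$
The pair is **flat** if all $\nu_j$ are equal.

## 4 Limits of the Robustness Measure

### 4.1 Continuous Local Features

Define the continuous, strictly increasing function
$$\Phi(0)=0,\qquad \Phi(u)=\frac{u^2}{\log(e/u)}\quad(0<u\le1),\qquad \Phi(u)=u\quad(u\ge1).$$
Let $D>0$ be the unique solution of
$$\sum_{j=1}^N\Phi\Big(\frac{m\nu_j}{D}\Big)=m. \tag{1}$$

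**Proposition 1.** *There is an absolute constant $C$ such that the following hold for all $\ell,m\ge1$ and $x\neq x'$.*

*(a) For every $\ell$-local $f$ and every $\lambda\ge1$,*
$$\Pr[d_{a\circ f}(x,x')^2>C\lambda D]\le e^{-\lambda m}.$$

*(b) Some tiled two-layer ReLU extractor $f$, depending on $x,x'$ and $m$, satisfies*
$$\Pr[d_{a\circ f}(x,x')^2<10^{-4}D]\le e^{-m}.$$

The upper bounds of this section are proved in Appendix B, and the constructions are in Appendix C.

**Discussion.** Let $k$ be the number of input coordinates in a window. Since $\Phi(u)\le u^2$, equation (1) gives $D\le\sqrt m\,\|\nu\|\le\sqrt{mk}\,\|v\|_4^2$. So with probability at least $1-e^{-m}$, any given $\ell$-local extractor satisfies
$$d_{a\circ f}(x,x')=O\big((mk)^{1/4}\|x-x'\|_4\big).$$

For a flat pair with $\delta=m/N\le1$, we have $D=d_0^2\delta/u$, where $\Phi(u)=\delta$. On $[0,1]$ we have $u^3\le\Phi(u)\le u^2$, so $\frac13\log(e/\delta)\le\log(e/u)\le\log(e/\delta)$. Hence
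$$D\asymp d_0^2\sqrt{\frac{m}{N\log(eN/m)}}. \tag{2}$$
Keeping a constant fraction of $d_0$ on a flat pair therefore requires $N=O(m)$.

### 4.2 The First Layer

Convolution followed by ReLU, leaky ReLU or softplus gives convex features. Max pooling and average pooling preserve convexity. Let $M$ be the sum of the $\min(m,N)$ largest $\nu_j$.

**Proposition 2.** *There is an absolute constant $C$ such that the following hold for all $\ell,m\ge1$ and $x\ne x'$.*

*(a) If $f$ is $\ell$-local and each feature is convex or concave, then $\Pr[d_{a\circ f}(x,x')^2>C\lambda M]\le e^{-\lambda m}$ for all $\lambda\ge1$.*

*(b) Some tiled affine $f$, depending on $x,x'$ and $m$, has $d_{a\circ f}(x,x')^2\ge M$ almost surely.*

For a flat pair on $N\ge m$ full tiles, $M=d_0^2mk/n_0$. The identity map already has $\mathbb E\,d_a^2=d_0^2m/n_0$. On such a pair, training a first ReLU layer gains at most a factor $O(\sqrt k)$ over raw pixels, whatever the image size or the number of filters.

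### 4.3 The Exact Constant

Put
$$\varepsilon_*=d_0\Big(\frac{m}{N\log(N/m)}\Big)^{1/4}.$$

**Proposition 3.** *Fix $\eta\in(0,1)$, and consider flat pairs with $m\to\infty$ and $N/m\to\infty$.*

*(a) Uniformly over tiled $f$, $\Pr[d_{a\circ f}(x,x')<(1+\eta)\varepsilon_*]\to1$.*

*(b) There are tiled two-layer ReLU extractors with $\Pr[d_{a\circ f}(x,x')>(1-\eta)\varepsilon_*]\to1$.*

## 5 Constructing Exact Collisions

The attack first replaces both images by their midpoint where the features are most sensitive. It then cancels the remaining difference with many separated local changes. With overlapping windows, the first step can excite features along the edges of the replaced region. We control these through their maximum over all possible attack states.

### 5.1 States and Cells

A **state** is a pair $\theta=(\alpha,\beta)\in[0,1]^{n_0}\times[0,1]^{n_0}$. With entrywise products and maxima, set
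$$G(\theta)=f(x-\alpha\odot v)-f(x'+\beta\odot v),\qquad \operatorname{cost}(\theta)=\|\max(\alpha,\beta)\odot v\|^2 .$$
If $AG(\theta)=0$, then $d_{a\circ f}^2\le\operatorname{cost}(\theta)$.

A **cell** $Q_b$, indexed by $b\in\mathbb Z^2$, is a $2\times2$ block of tiles. Put $E_b=\|v_{Q_b}\|^2$. Every window lies in a cell, every tile lies in four cells, and every cell meets at most eight others.

Assign each feature to one cell containing its window. This splits $G$ into blocks $G_b$, each depending only on the restriction of $\theta$ to $Q_b$. To **merge** a cell is to set $\alpha=\beta=1$ on it, which makes $G_b=0$.

Give the cells nine colors according to $b\bmod 3$. No cell meets two distinct cells of one color. Changes to distinct cells of one color therefore affect disjoint sets of features. For tiled $f$, we may use the tiles themselves as cells, with a single color.

### 5.2 Moves and Levers

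Fix a base state $\theta^0$. A **move** at $b$ of amplitude $\rho\le1$ overwrites $\theta^0$ on $Q_b$ with specified values in $[0,\rho]$. Its **effect** $\Delta_b$ is the resulting change in $G$, and its **price** is $\rho^2E_b$. A move may be executed partially, by stopping along the line segment from $\theta^0$. In either case it increases the cost by at most its price.

A **lever** is a collection of moves at distinct cells of one color, divided into groups. A **setting** of the lever executes at most one move per group, fully or partially. The price of the lever is the sum over groups of the largest price in the group. Its **strength** is
$$\sum_{\text{groups }\Gamma}\omega_{|\Gamma|}\min_{b\in\Gamma}\|\Delta_b\|,\qquad \omega_q=\mathbb E\max(0,g_1,\dots,g_q),$$
where the $g_i$ are independent standard Gaussians. We use the standard facts $\omega_1=1/\sqrt{2\pi}$, $\omega_q\asymp\sqrt{\log(2q)}$, and $\omega_q\sim\sqrt{2\log q}$ as $q\to\infty$.

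**Proposition 4.** *Fix, independently of $A$, a base state and $s$ levers on disjoint sets of cells, all of one color. Suppose each lever has price at most $c$ and strength at least $W$. If $t\ge0$ and*
$$(\sqrt m+t)\big(\|G(\theta^0)\|+13\sqrt s\,W\big)\le sW, \tag{3}$$
*then $d_{a\circ f}^2\le\operatorname{cost}(\theta^0)+sc$ with probability at least $1-3e^{-t^2/2}$.*

The proof is in Appendix D.

## 6 Examples

Our examples use the two-layer ReLU unit
$$\kappa(y)=\operatorname{ReLU}\big(1-\operatorname{ReLU}(\tfrac12-y)\big),$$
which clips $y+\frac12$ to $[0,1]$.

### 6.1 Thresholds for the Optimal Loss

Take $N$ full tiles, and let $v$ repeat one pattern $v_0\ne0$ on all of them. Let $\xi$ be any finitely supported random image whose tiles are orthogonal to $v_0$. Let $P$ have two equally likely classes, distributed as $\xi+v$ and $\xi-v$. The global feature $\langle z,v\rangle$ almost surely gives loss zero for every $\varepsilon<d_0$.

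**Proposition 5.** *Fix $\eta\in(0,1)$, and let $m\to\infty$ and $N/m\to\infty$. There is an absolute constant $C'$ such that, for this $P$:*

*(a) For $\ell$-local convex features and $\varepsilon=C'd_0\sqrt{m/N}$, the loss $\widetilde L^*(\varepsilon,P,a\circ f)$ tends to $\log2$ in probability.*

*(b) The same holds for all $\ell$-local extractors at $\varepsilon=C'\varepsilon_*$, and for all tiled extractors at $\varepsilon=(1+\eta)\varepsilon_*$.*

*(c) The two-layer, one-channel CNN $f_j(z)=\kappa(\langle z_{B_j},v_0\rangle/\|v_0\|^2)$ has loss zero at $\varepsilon=(1-\eta)\varepsilon_*$ with probability tending to one.*

*Proof.* Match $\xi+v$ with $\xi-v$. Each matched pair is flat. If it collides within the budget, its two worst-case correct-class probabilities sum to at most one, so its average loss is at least $\log2$. By Propositions 1–3 and (2), the expected mass of colliding matched pairs tends to one in (a) and (b). A constant classifier has loss $\log2$, so both claims follow.

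In (c), $f(z+\xi)=f(z)$ for every $\xi$ in the support. All cross-class distances therefore equal $d_{a\circ f}(v,-v)$. This $f$ is the extractor constructed for Proposition 3(b). With probability tending to one, the two classes have disjoint sets of reachable projected features, and the loss is zero. □

### 6.2 Sparse Features Without Windows

The upper bounds depend on the layout of the windows as well as their size.

**Proposition 6.** *Let $x=\mathbf 1$ and $x'=-\mathbf 1$ in $\mathbb R^n$, let $m\le n$, and let $k$ be odd. There is a continuous piecewise-linear $f$ with $n^k$ features, each reading at most $k$ coordinates, such that with probability at least $1-e^{-m}$,*
$$d_{a\circ f}(x,x')\ge10^{-3}\,d_0\Big(\frac{m}{n\log(en/m)}\Big)^{1/(k+3)}.$$

The proof is in Appendix C. Three inputs per feature already improve the exponent from $1/4$ to $1/6$. Any odd $k\ge\log(n/m)$ keeps a constant fraction of $d_0$, whereas square windows need $\Omega(n/m)$ inputs to do so.

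### 6.3 Conclusion

The receptive field imposes a ceiling on the projected collision distance, and a first ReLU layer can face a much lower one. A low score at an early layer is therefore not by itself evidence of poor training. The quantities $\sqrt M$ and $\sqrt D$ give the order of the best possible score, and both can be computed from the images alone.

### 6.4 Limitations and Future Work

The constants in Propositions 1 and 2 are not optimized and give no numerical prediction at MNIST resolution. The constructions for general pairs do not share weights, although the one in Proposition 5 does. Our upper bounds prove that collisions exist, and a local search may miss them. We have not determined the exact constant for overlapping windows, or whether the exponent in Proposition 6 is optimal.

## Broader Impact Statement

These results help separate architectural effects from training effects in robustness measurements. They concern randomly projected features and do not provide an attack on a trained classifier.

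## References

A. Bandeira, D. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

M. Benedetti et al. Collision resistance of single-layer neural nets. arXiv:2606.03807, 2026.

A. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

A. Bhagoji, D. Cullina, and B. Zhao. A theoretical perspective on the robustness of feature extractors. *Second Workshop on New Frontiers in Adversarial Machine Learning*, 2023.

L. Billera and B. Sturmfels. Fiber polytopes. *Annals of Mathematics*, 135, 1992.

A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

M. Dereziński, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

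Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

S. Kominers. An improved bound for sumsets of thick compact sets via the Shapley–Folkman theorem. arXiv:2604.04889, 2026.

A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

A. Nayebi and S. Ganguli. Biologically inspired protection of deep networks from adversarial attacks. arXiv:1703.09202, 2017.

R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. OpenReview, forum 2Gx9KzsaYB.

## A Symbol Description

| Symbol | Description |
|---|---|
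| $w(T)$ | Gaussian width $\mathbb E\sup_{y\in T}\langle g,y\rangle$ of a compact set $T$ |
| $R(T)$ | Largest norm of a point of $T$ |
| $\tau_b$ | Largest norm of $G_b(\theta)$ over all states $\theta$ |
| $\mathbb B(y,r)$ | Closed Euclidean ball, empty if $r<0$ |
| $C_1,C_2,C_3$ | Absolute constants |

## B Proofs of the Upper Bounds

### B.1 Common Setup

Put $h=D/m$ for Proposition 1 and $h=M/m$ for Proposition 2. In Sections B.1–B.3, costs and prices are measured in units of $4h$. Let $u_b=E_b/(4h)$, so that
$$u_b\le\max_{B_j\subset Q_b}\nu_j/h. \tag{4}$$
Ignore cells with $u_b=0$, since there $G_b\equiv0$. Call a cell **expensive** if $u_b>1$ and **cheap** otherwise.

For both propositions we prove the following.

**Claim.** *For every integer $s\ge m$, there is a base state of cost at most $23s$ such that either $G(\theta^0)=0$, or there are $s$ disjoint levers of one color, with prices at most $2$ and strengths at least some $W$, for which $\|G(\theta^0)\|\le C_1\sqrt s\,W$.*

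Given the claim, take $s=\lceil16(C_1+13)^2\lambda m\rceil$ and $t=3\sqrt{\lambda m}$. Then (3) holds. Proposition 4 gives $d_{a\circ f}^2\le100sh=O(\lambda mh)$, with failure probability at most $3e^{-9\lambda m/2}\le e^{-\lambda m}$. This is the required bound.

We use two observations.

*Standard moves.* The block $G_b$ attains both $0$ and a vector of norm $\tau_b$. So from any base state, some move at $b$ has price at most $u_b$ and $\|\Delta_b\|\ge\tau_b/2$. Once the base state is chosen, fix one such move per cell.

*Packing.* If numbers in $[0,c]$ sum to at least $2sc$, where $c>0$, then greedy selection gives $s$ disjoint bundles with sums in $[c,2c)$.

### B.2 Proof of Proposition 1(a)

By (1) and (4), $\sum_b\Phi(u_b)\le4m$. In particular, the expensive cells have total $u_b$ at most $4m$.

Sort the cheap cells by decreasing $\tau_b/u_b$. Let $H$ be the shortest initial segment with $\sum_Hu_b\ge18s$. If there is none, merge all cells, and the claim holds with $G(\theta^0)=0$.

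Otherwise, let $\theta^0$ merge $H$ and the expensive cells, and vanish elsewhere. Its cost is at most $4m+18s+1\le23s$, and
$$\|G(\theta^0)\|^2\le\sum_{b\text{ cheap},\ b\notin H}\tau_b^2. \tag{5}$$
Let $W$ be the largest number such that the standard moves can form $s$ disjoint levers of one color, with prices at most $2$ and strengths at least $W$.

*A bound for all remaining cells.* Let $r=\min_H\tau_b/u_b$. Some color carries total $u_b$ at least $2s$ within $H$. Pack these cells into $s$ bundles with totals in $[1,2)$. Each bundle, with singleton groups, is a lever of strength at least $\omega_1r/2$. Thus $r\le2W/\omega_1$. Every cell in (5) satisfies $\tau_b\le ru_b$.

*A better bound for most cells.* For $i\ge0$, let class $i$ consist of the cells with $4^{-i-1}<u_b\le4^{-i}$. Its **leaders** are its $9s8^i$ cells with largest $\tau_b$, or all its cells if there are fewer. The leaders contribute at most
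$$\sum_{i\ge0}9s8^i\,r^216^{-i}=18sr^2$$
to (5).

Suppose $b$ is a non-leader in class $i$. Then $s8^i$ leaders of that class share a color. Arrange them into $s$ levers, each with $4^i$ groups of $2^i$ moves. These levers have price at most $1$ and strength at least $4^i\omega_{2^i}\tau_b/2$. By the definition of $W$,
$$\tau_b^2\le C_2W^2\frac{16^{-i}}{i+1}\le C_3W^2\Phi(u_b).$$

Summing gives $\|G(\theta^0)\|^2\le18sr^2+4C_3mW^2=O(sW^2)$, which proves the claim. □

### B.3 Proof of Proposition 2(a)

Fewer than $m$ tiles have $\nu_j>h=M/m$, so their energies sum to at most $M$. By (4), the expensive cells again have total $u_b$ at most $4m$. In particular, there are at most $4m$ of them.

If there are fewer than $9s$ cheap cells, merge everything. Otherwise, let $H$ consist of the $9s$ cheap cells with largest $\tau_b$, and put $r=\min_H\tau_b$. Let $\theta^0$ merge $H$ and the expensive cells, and vanish elsewhere. At most $13s$ cells are merged, at cost at most $13s$. Since $s$ cells of $H$ share a color, there are $s$ one-move levers of price at most $1$ and strength at least $\omega_1r/2$.

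Every other cell has $\tau_b\le r$. At most $104s$ of them meet a merged cell. Call the rest **untouched**, and for these put $\sigma_b=\|G_b(0)\|\le r$. Let $\Sigma^2$ be the largest sum of $\sigma_b^2$ over the untouched cells of one color. Then
$$\|G(\theta^0)\|^2\le104sr^2+9\Sigma^2. \tag{6}$$
If $\Sigma^2\le2sr^2$, the one-move levers prove the claim.

Otherwise, each $\sigma_b^2$ is below $\Sigma^2/(2s)$. Pack the untouched cells of the maximizing color into $s$ bundles $U$ with
$$\sigma_U^2:=\sum_{b\in U}\sigma_b^2\ge\Sigma^2/(2s).$$

Consider two moves of amplitude $\rho$ at an untouched cell: set $(\alpha,\beta)=(\rho,0)$ there, or set $(\alpha,\beta)=(0,\rho)$. If a feature $f_i$ assigned to the cell is convex and $f_i(x)\ge f_i(x')$, then
$$f_i(x)-f_i(x-\rho v)\ge\tfrac\rho2\big(f_i(x)-f_i(x')\big).$$
If $f_i(x)<f_i(x')$, the symmetric bound holds for the second move. Concave features are handled by negation. The squared norms of the two effects therefore sum to at least $\rho^2\sigma_b^2/4$, and one of the moves has $\|\Delta_b\|\ge\rho\sigma_b/\sqrt8$.

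For $b\in U$, choose that move with $\rho=\sigma_b/\sigma_U$. With singleton groups, $U$ becomes a lever of price at most $1$ and strength at least
$$\omega_1\sigma_U/\sqrt8\ge\omega_1\Sigma/(4\sqrt s).$$
In this case (6) is at most $61\Sigma^2$, which proves the claim. □

### B.4 Proof of Proposition 3(a)

Use tiles as cells. Order them so that $\sigma_j=\|G_j(0)\|$ is nonincreasing. Put
$$s_*=\sqrt{\frac{mN}{\log(N/m)}},\qquad s=\lceil(1+\eta)s_*\rceil,\qquad s_0=\lceil\sqrt{ms_*}\rceil .$$
Then $m\ll s_0\ll s\ll N$, $\ \varepsilon_*^2=s_*d_0^2/N$, and $2\log(N/s)\sim\log(N/m)$.

Let $\theta^0$ merge the first $s_0$ tiles and vanish elsewhere. Switching tile $j$ between its original and merged states is a move of price at most $d_0^2/N$, whose effect has norm $\sigma_j$. The first $j$ tiles supply the following levers, each consisting of one group:

- For $s_0<j<s$, they supply $j$ levers of strength at least $\omega_1\sigma_j$.
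- For $s\le j\le N$, they supply $s$ levers of strength at least $\omega_{\lfloor j/s\rfloor}\sigma_j$.

Choose the system that maximizes $\Lambda=s'W$, where $s'$ is its number of levers and $W$ is the stated strength bound. Then
$$\begin{aligned}
\|G(\theta^0)\|^2=\sum_{j>s_0}\sigma_j^2
&\le\Lambda^2\Big(\sum_{j>s_0}\frac{2\pi}{j^2}+\frac1s\sum_{1\le q\le N/s}\omega_q^{-2}\Big)\\
&\le\Lambda^2\Big(\frac{2\pi}{s_0}+\frac{(1+o(1))N}{2s^2\log(N/s)}\Big)
=\frac{\Lambda^2}{m}\big((1+\eta)^{-2}+o(1)\big).
\end{aligned}$$
Also $\sqrt{s'}\,W\le\Lambda/\sqrt{s_0}$, and $s_0\gg m$. So (3) eventually holds for these $s'$ levers with $t=m^{1/4}$, uniformly in $f$. With probability tending to one,
$$d_{a\circ f}^2\le(s_0+s)d_0^2/N=(1+\eta+o(1))\varepsilon_*^2<(1+\eta)^2\varepsilon_*^2.\qquad\square$$

## C Proofs for the Constructions

### C.1 The Extremal Extractors

For tiles with $\nu_j>0$, define
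$$\psi_j(z)=\big\langle (z-\tfrac{x+x'}2)_{B_j},\,v_{B_j}\big\rangle/\nu_j .$$
Then $\psi_j(x)=1$ and $\psi_j(x')=-1$. If $\|z-x\|\le\varepsilon$ and $\|z'-x'\|\le\varepsilon$, Cauchy–Schwarz gives
$$\sum_j\frac{\nu_j}2\big[(1-\psi_j(z))^2+(1+\psi_j(z'))^2\big]\le\varepsilon^2. \tag{7}$$

For weights $\sigma_j\ge0$, let $f_j=\sigma_j\,\kappa\circ\psi_j$. Then $f(z)-f(z')=\sigma-\sigma\odot p$, where
$$p_j=1-\kappa(\psi_j(z))+\kappa(\psi_j(z'))\in[0,2].$$
We have $1-\kappa(y)\le(\frac12-y)_+\le\frac12(1-y)^2$, and likewise $\kappa(y)\le\frac12(1+y)^2$. By (7), a collision within budget $\varepsilon$ implies
$$A\sigma\in AT,\qquad T=\Big\{\sigma\odot p:\ 0\le p_j\le2,\ \sum_j\nu_jp_j\le\varepsilon^2\Big\}. \tag{8}$$

**Proof of Proposition 2(b).** Use the features $\psi_j$ on the tiles defining $M$, omitting those with $\nu_j=0$. There are at most $m$ features, so $A$ is almost surely injective. A collision then forces $\psi_j(z)=\psi_j(z')$ on these tiles. Each corresponding bracket in (7) is at least $2$, so $\varepsilon^2\ge M$. □

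The features $\kappa\circ\psi_j$ on the same tiles also give $\varepsilon^2\ge M$, since a collision forces $p_j=1$.

**Proof of Proposition 1(b).** Put $\eta=10^{-4}$, $u_j=m\nu_j/D$ and $J=\{j:0<u_j\le\eta\}$.

Suppose first that $\sum_J\Phi(u_j)<m/2$. Since $\Phi(u)\le u$, the tiles with $u_j>\eta$ have total $u_j$ at least $m/2$. If there are at least $m$ such tiles, then $M\ge\eta D$. If there are fewer, then $M\ge D/2$. In both cases the preceding construction suffices.

Otherwise, use only the tiles in $J$, with $\sigma_j=\sqrt{\Phi(u_j)}$. Then $m/2\le\|\sigma\|^2\le m$. Take $\varepsilon^2=\eta D$, so that the constraint in (8) reads $\sum u_jp_j\le\eta m$. We get
$$R(T)^2\le\max_p\sum_Ju_j^2p_j^2\le2\eta^2m,\qquad
w(T)\le2\eta m+2\sum_J\mathbb E(\sigma_jg_j-2u_j)_+ .$$
Using $\mathbb E(g-y)_+\le e^{-y^2/2}$ for $y\ge0$, and then $\sigma_j\ge u_j^{3/2}$,
$$\mathbb E(\sigma_jg_j-2u_j)_+\le\sigma_j(u_j/e)^2\le\sqrt\eta\,\sigma_j^2 .$$
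Hence $w(T)\le4\sqrt\eta\,m$, and
$$w(T)+3\sqrt m\,R(T)\le0.05\,m\le0.1\sqrt m\,\|\sigma\|.$$
By Proposition 9(c), the event (8) has probability at most $e^{-m}$. □

**Proof of Proposition 3(b).** Take $\sigma=\mathbf 1$ and $\varepsilon^2=(1-\eta)\varepsilon_*^2$. The constraint in (8) becomes $\sum p_j\le s$, where $s=(1-\eta)s_*$ and $s_*$ is as in Section B.4. Thus $R(T)\le\sqrt{2s}=o(\sqrt N)$. With $y=\sqrt{2\log(N/s)}$,
$$w(T)\le ys+2N\,\mathbb E(g-y)_+\le(y+2)s=(1-\eta+o(1))\sqrt{mN}.$$
By Proposition 9(a) with $t=\sqrt m$, all points of $AT$ have norm at most $(1-\eta+o(1))\sqrt{mN}$ with probability tending to one. Since $\|A\mathbf 1\|/\sqrt{mN}\to1$ in probability, the probability of (8) tends to zero. Finally, $\sqrt{1-\eta}>1-\eta$. □

### C.2 Proof of Proposition 6

Write $k=2r-1$. For each $I=(i_1,\dots,i_k)\in[n]^k$, set
$$f_I(z)=n^{-k/2}\operatorname{median}\big(\kappa(z_{i_1}),\dots,\kappa(z_{i_k})\big).$$
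The vector $y=f(x)-f(x')$ has norm one. Put
$$\eta=10^{-5},\qquad q=\frac{m}{n\log(en/m)},\qquad p=\eta q^{1/(r+1)},\qquad\varepsilon=\tfrac12\sqrt{pn}.$$
This $\varepsilon$ exceeds the claimed bound.

For $S\subset[n]$, let $y_S$ equal $n^{-k/2}$ on tuples with at least $r$ entries in $S$, and zero elsewhere. Let $T=\operatorname{conv}\{y_S:|S|\le pn\}$.

If $\|z-x\|\le\varepsilon$, then at most $pn$ coordinates have $z_i<\frac12$. So
$$f(x)-f(z)=\int_0^1y_{\{i:\,1-\kappa(z_i)>t\}}\,dt\in T .$$
Likewise, $f(z')-f(x')\in T$ when $\|z'-x'\|\le\varepsilon$. A collision therefore implies $Ay\in A(2T)$.

A union bound gives $R(T)^2\le\binom krp^r\le(4p)^r\le4\eta$. There are at most $(e/p)^{pn}$ admissible sets $S$. Since $1/q\le(n/m)^2$, we have $\log(e/p)\le\log(e/\eta)\log(en/m)$. The Gaussian maximal inequality now gives
$$w(T)^2\le2(4p)^r\,pn\log(e/p)\le2(4\eta)^r\,\eta\log(e/\eta)\,m\le8\eta m .$$
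Thus $w(2T)+3\sqrt m\,R(2T)\le18\sqrt{\eta m}\le0.1\sqrt m$, and Proposition 9(c) applies. □

## D Sums of Gaussian Curves

**Proof of Proposition 4.** If $W=0$, then (3) forces $G(\theta^0)=0$. Assume $W>0$.

Every setting of a lever is joined to $\theta^0$ by a segment of settings. So one continuous path of settings starts at $\theta^0$ and visits all the finitely many settings that have no partial move. For lever $i$, let $\phi_i:[0,1]\to\mathbb R^{n_1}$ be the change in $G$ along this path.

Distinct moves affect disjoint features. Their effects therefore add, and the variables $\langle g,\Delta_b\rangle$ are independent Gaussians. Choosing the best move or no move in each group shows that $w(\phi_i([0,1]))\ge W$.

For the same reason, the curves $\phi_i$ lie in mutually orthogonal subspaces. Each vector $G(\theta^0)+\sum_i\phi_i(t_i)$ equals $G(\theta)$ for a state of cost at most $\operatorname{cost}(\theta^0)+sc$.

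With probability at least $1-e^{-t^2/2}$, we have $\|AG(\theta^0)\|\le(\sqrt m+t)\|G(\theta^0)\|$. By (3), the point $-AG(\theta^0)$ then lies in the ball of Proposition 7. A union bound completes the proof. □

**Proposition 7.** *Let $\phi_1,\dots,\phi_s$ be continuous curves on $[0,1]$ that start at $0$ and lie in mutually orthogonal subspaces. Suppose each image has Gaussian width at least $W>0$. For $t\ge0$, with probability at least $1-2e^{-t^2/2}$,*
$$\sum_iA\phi_i([0,1])\ \supset\ \mathbb B\big(0,\ sW-13\sqrt s(\sqrt m+t)W\big).$$

*Proof.* The width of an initial arc depends continuously on its endpoint. Stop each curve when its image $T_i$ has width exactly $W$. Since $0\in T_i$, each $y\in T_i$ satisfies $\|y\|/\sqrt{2\pi}=\mathbb E\langle g,y\rangle_+\le W$. Hence $T=\sum_iT_i$ has $w(T)=sW$ and $R(T)\le\sqrt{2\pi s}\,W$.

Put $V=\sqrt s(\sqrt m+t)W$ and $K_i=\operatorname{conv}(AT_i)$. By Proposition 9(b), with probability at least $1-e^{-t^2/2}$,
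$$\sum_iK_i\supset\mathbb B(0,\,sW-\sqrt{2\pi}\,V).$$

Next let $T'=\bigcup_{|S|\le m}\sum_{i\in S}T_i$, which is a subset of $T$. Let $Z_i=\sup_{y\in T_i}\langle g,y\rangle$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z_i\le R(T_i)^2$, so $\mathbb EZ_i^2\le(1+2\pi)W^2$. By Cauchy–Schwarz,
$$w(T')\le\sqrt m\,\mathbb E\Big(\sum_iZ_i^2\Big)^{1/2}\le\sqrt{(1+2\pi)ms}\,W .$$
By Proposition 9(a), with probability at least $1-e^{-t^2/2}$,
$$\max_{|S|\le m}\operatorname{diam}\sum_{i\in S}K_i\le2\sup_{y\in T'}\|Ay\|\le2\big(\sqrt{1+2\pi}+\sqrt{2\pi}\big)V .$$
Since $3\sqrt{2\pi}+2\sqrt{1+2\pi}<13$, on these two events Proposition 8 applies to every point of the stated ball. □

**Proposition 8 (Shapley–Folkman for curves).** *Let $\gamma_1,\dots,\gamma_s:[0,1]\to\mathbb R^m$ be continuous. Put $K_i=\operatorname{conv}\gamma_i([0,1])$ and $\delta=\max_{|S|\le m}\operatorname{diam}\sum_{i\in S}K_i$. If $\mathbb B(y,\delta')\subset\sum_iK_i$ for some $\delta'>\delta$, then $y\in\sum_i\gamma_i([0,1])$.*

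*Proof.* Choose finite sets $I_i\subset[0,1]$ such that $\gamma_i(I_i)$ is a $(\delta'-\delta)/s$-net of the $i$th curve. Comparing support functions shows that the polytope $K=\sum_i\operatorname{conv}\gamma_i(I_i)$ contains $\mathbb B(y,\delta)$.

For $b\in K$, consider the nonempty polytope
$$F_b=\Big\{\mu\ge0:\ \sum_{t\in I_i}\mu_{i,t}=1\ \text{ for all }i,\quad \sum_{i,t}\mu_{i,t}\gamma_i(t)=b\Big\}.$$
Its edges are parallel to kernel vectors of minimal support of the constraint matrix. That matrix does not depend on $b$, so there are finitely many possible edge directions. Choose a linear functional $\zeta$ that is nonzero on all of them. Then $\zeta$ has a unique minimizer $\mu(b)$ on $F_b$, and this minimizer is a vertex.

The minimum value, as a function of $b$, describes the lower boundary of a polytope in $\mathbb R^{m+1}$. It is therefore a maximum of finitely many affine functions on $K$, and so is continuous. By uniqueness, the bounded map $b\mapsto\mu(b)$ has a closed graph, so it is continuous too.

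A vertex of $F_b$ has at most $s+m$ nonzero entries. Hence all but at most $m$ of the probability vectors $\mu_i(b)$ are point masses. Define the continuous map
$$\Psi(b)=\sum_i\gamma_i\Big(\sum_{t\in I_i}t\,\mu_{i,t}(b)\Big).$$
Each point mass contributes the same term to $\Psi(b)$ as to $b$. Therefore $\|\Psi(b)-b\|\le\delta$.

The map $b\mapsto y+b-\Psi(b)$ thus sends $\mathbb B(y,\delta)$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(b)=y$. □

**Proposition 9 (Standard Gaussian estimates).** *Let $T$ be nonempty and compact, and write $w=w(T)$ and $R=R(T)$. For $t\ge0$, each of (a) and (b) holds with probability at least $1-e^{-t^2/2}$.*

*(a) $\sup_{y\in T}\|Ay\|\le w+(\sqrt m+t)R$.*

*(b) $\operatorname{conv}(AT)\supset\mathbb B(0,\,w-(\sqrt m+t)R)$.*

*Moreover:*

*(c) If $y\ne0$ and $w+3\sqrt m\,R\le0.1\sqrt m\,\|y\|$, then $\Pr[Ay\in AT]\le e^{-m}$.*

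*Proof.* With $u$ ranging over unit vectors in $\mathbb R^m$, the inequalities of Gordon (1985) give
$$w-\sqrt m\,R\le\mathbb E\min_u\max_{y\in T}\langle u,Ay\rangle\le\mathbb E\max_u\max_{y\in T}\langle u,Ay\rangle\le w+\sqrt m\,R .$$
Both random variables are $R$-Lipschitz in $A$. Gaussian concentration gives (a). It also gives (b), since the inner maximum is the support function of $\operatorname{conv}(AT)$.

For (c), apply (a) with $t=2\sqrt m$. Outside an event of probability $e^{-2m}$, the inclusion $Ay\in AT$ forces $\|Ay\|\le0.1\sqrt m\,\|y\|$. The chi-square Chernoff bound gives this probability at most $(0.1\sqrt e)^m\le6^{-m}$. Finally, $e^{-2m}+6^{-m}\le e^{-m}$. □
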